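\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbb{I}}

\title{The price of unknown ancestry\\ in snowball sampling from graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $T$-wave snowball sample does not generally determine the inclusion probability of an observed motif, although $T-1$ additional waves do. We study what is lost with fewer waves, for connected induced motifs of order at least two and a Bernoulli initial sample of small rate $p$. The loss is the ratio of the variance of an unbiased weight for one motif to that of the Horvitz--Thompson weight, maximised over undirected simple graphs and minimised over weights. If two or more of the additional waves are omitted, the loss is $p^{-\tau}$ up to a power of $\log(1/p)$, where $\tau$ is the number of the motif's own nodes needed to observe it in $T$ waves. If only one is omitted, the loss has order $p^{-1/2}$ for motifs of radius less than $T$ and order $p^{-1}$ for a second explicit class. For the remaining motifs its order lies between $p^{-1/2}$ and $p^{-2/3}$, and an example attains the latter.
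\end{abstract}

\section{Introduction}

In \emph{$T$-wave snowball sampling (SBS)} from a graph $G=(U,A)$, one selects a probability sample $s_0$ of nodes and follows all the edges outwards from it, $T$ times in succession. The target is a total
\[
\theta=\sum_{\kappa\in\Omega}y_\kappa
\]
over the occurrences $\Omega$ of a \emph{motif}, such as an edge or a triangle. \citet{ZP} derive the probability $\pi_\kappa$ of observing $\kappa$. It depends on all the nodes from which $\kappa$ could have been reached, its \emph{ancestors}, and some of these may lie outside the sample. The estimator of \citet{HT}, which gives $\kappa$ the \emph{HT weight} $1/\pi_\kappa$, is then unavailable.

\citet{OZ} offer three responses. Strategy-I traces further links, and their Lemma~2 shows that $T-1$ additional waves suffice to find the ancestors. Strategy-II uses a restricted set of ancestors that can always be recognised. Strategy-III uses the ancestors that happen to be recognised in the sample. They leave open how far the restricted sets can be enlarged, and what can be gained from \emph{joint} ancestors, which observe a motif together but not separately. These are cases of one question: how close can \emph{any} unbiased weight come to the HT weight, if some of the $T-1$ additional waves are not carried out?

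We answer this in the worst case over population graphs, for one motif at a time and Bernoulli initial sampling with small rate $p$. None of the additional waves can be dropped without an unbounded loss as $p\to0$. The first $T-3$ of them gain at most a power of $\log(1/p)$, and without the last two no weight improves on a simple explicit one by more than such a factor. The last wave but one, however, reduces the loss to $O(1/p)$ for every motif, and to order $p^{-1/2}$ for cliques and stars.

Earlier work has used other criteria. \citet{PZ} and \citet{GZ} study classes of unbiased estimators and their admissibility, given knowledge of ancestry. \citet{Th} estimates the inclusion probabilities by resampling, without exact unbiasedness. \citet{KMT} construct breadth-first estimators that are unbiased on all graphs and find empirically that their variance is large. The closest lower bounds are those of \citet{KW}, on the minimax squared error of motif counts under induced and one-wave sampling, where the inclusion probabilities are known. Our criterion is a competitive ratio in the sense of \citet{Co}, who obtains a constant ratio for monotone sampling schemes; see also \citet{CK}. To our knowledge it has not been studied for SBS.

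Several tools are borrowed. The correction term in Lemma~\ref{lem:simple} estimates a missing probability by leaving out sampled units, in the spirit of \citet{Good}. Adjusting the weight of fully sampled motifs appears in \citet{KW}. The obstruction behind Theorem~\ref{thm:two} is related to the problem of unseen classes \citep{Go,WY}, and its proof adapts the interpolation at squares of \citet{Sp}.

Section~\ref{sec:theory} states the results. Section~\ref{sec:low} applies them to low-order motifs, and Section~\ref{sec:final} lists what remains open. All proofs are in the Appendix.

\section{Theory}\label{sec:theory}

Let $G$ be a finite undirected simple graph, and let each node enter $s_0$ independently with probability $p$. Fix an occurrence $\kappa$ with node set $M$, such that the induced subgraph $H=G(M)$ is connected and has order $k\ge2$. The \emph{seed sample} $s$ consists of the nodes within distance $T-1$ of $s_0$. All pairs in $M$ have been examined after $T$ waves iff at most one node of $M$ is outside $s$. We then say that $\kappa$ is \emph{observed}, and write
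\[
\pi=\Pr(|M\setminus s|\le1).
\]
This probability includes observation through joint ancestors.

Suppose the snowball is continued for $h\ge0$ \emph{additional waves}, which reveal links but bring no new motifs into the estimator. The \emph{data} are $U$, $s_0$ and the neighbours of every node within distance $T+h-1$ of $s_0$. When $\kappa$ is observed, the data include everything that $h$ waves started from $M$ would reveal. Ordinary SBS is the case $h=0$.

A \emph{weight} is a function $w$ of $M$ and the data, which vanishes unless $\kappa$ is observed and satisfies $E(w)=1$ in every graph in which $M$ induces a copy of $H$. It may be negative, and may depend on $p$ and on the node labels. Given a weight for each motif, $\sum_\kappa w_\kappa y_\kappa$ is unbiased for $\theta$. By the Cauchy--Schwarz inequality $V(w)\ge1/\pi-1$, which is the variance of the HT weight. Define the \emph{price of unknown ancestry} by
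\[
R_h=\inf_w\ \sup_G\ \frac{V(w)}{1/\pi-1}\ \ge1 .
\]

If the $y_\kappa$ are uncorrelated with mean zero and variances $\sigma_\kappa^2$, the anticipated variance of $\sum_\kappa w_\kappa y_\kappa$ is $\sum_\kappa\sigma_\kappa^2V(w_\kappa)$. Thus $R_h$ is the factor within which the bound of \citet{GJ} can be guaranteed. Our lower bounds also cover nonlinear unbiased estimators of $\theta$ that vanish when all the observed values are zero, since such an estimator becomes a weight when $y$ is the indicator of $\kappa$.

For $v\in M$, let $N_v$ contain the nodes within distance $T-1$ of $v$, so that $v\in s$ iff $s_0$ meets $N_v$. These sets determine $\pi$. The data determine $N_v$ if every node within distance $T-2$ of $v$ is within distance $T+h-1$ of $s_0$. Hence:
\begin{itemize}
\item If $h\ge T-2$, then $N_v$ is known for every $v\in M\cap s$.
\item If $h\ge T-1$ and $\kappa$ is observed, then $N_v$ is known for every $v\in M$, because a node of $M\setminus s$ has a neighbour in $s$. In this case $R_h=1$.
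\end{itemize}

Let $\tau$ be the smallest size of a set $S\subseteq M$ such that all but at most one node of $M$ lie within distance $T-1$ of $S$, with distances measured in $H$. Throughout, $c$ and $C$ denote positive constants depending only on $k$ and $T$, and $p$ is below a threshold depending only on $k$ and $T$. We write $a\asymp b$ if $cb\le a\le Cb$.

\subsection{Weights without additional waves}

One can use every observed motif without knowing $\pi$. Count the motif once, and add an unbiased estimate of the probability of having missed it.

\begin{lemma}\label{lem:simple}
Let $h=0$.
\begin{enumerate}
\item[(i)] Let $S$ be a set of size $\tau$ as above, and let $g=\Pr(\kappa\text{ is not observed}\mid s_0\setminus S)$. Then
\[
w=\I(\kappa\text{ is observed})+p^{-\tau}\,\I(S\subseteq s_0)\,g
\]
is a weight, and $V(w)\le p^{-\tau}(1-\pi)$.
\item[(ii)] Let $\beta^*\neq\emptyset$ be a set of nodes, each of which observes $\kappa$ on its own. Suppose that the data always show whether $s_0$ meets $\beta^*$, and identify $\beta^*$ when it does. Let $\pi^*=\Pr(s_0\cap\beta^*\ne\emptyset)$. Put $w=1$ if $\kappa$ is observed from $s_0\setminus\beta^*$, and $w=\I(s_0\cap\beta^*\neq\emptyset)/\pi^*$ otherwise. Then $w$ is a weight, and $V(w)=(1-\pi)/\pi^*$.
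\end{enumerate}
\end{lemma}

Part (i) gives $R_h\le p^{-\tau}$ for every $h$. Part (ii) applies to any restricted ancestor set of Strategy-II, whose own weight has variance $(1-\pi^*)/\pi^*$. The new weight multiplies that variance by $(1-\pi)/(1-\pi^*)\le1$.

\subsection{Two or more waves short}

The weight in Lemma~\ref{lem:simple}(i) makes no attempt to find the ancestors. It is nevertheless nearly optimal until the last two additional waves.

\begin{theorem}\label{thm:two}
Let $0\le h\le T-3$. Then
\[
c\,p^{-\tau}\{\log(1/p)\}^{-5k}\le R_h\le p^{-\tau}.
\]
Moreover, for every weight $w$ and every $0<\epsilon\le1/2$, there is a graph in which $\pi\ge1-\epsilon$ and
\begin{equation}\label{eq:eps}
E(w^2)\ge p^{-\tau}\exp\Big\{-C\sqrt{\log(1/p)\log(1/\epsilon)}\Big\}.
\end{equation}
\end{theorem}

No choice of restricted sets, joint ancestors or incidence weights can therefore lower the exponent $\tau$. By \eqref{eq:eps}, every weight has variance at least $p^{-\tau+o(1)}$ in some graph in which the motif is observed with probability at least $0.99$. To guarantee a bounded variance, one needs the probability of missing the motif to be polynomially small in $p$. The condition $1-\pi\le p^\tau$ is sufficient by Lemma~\ref{lem:simple}, whereas $1-\pi\le p^c$ is not when $c$ is small.

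\subsection{One wave short}

Let $T\ge2$ and $h=T-2$. For $S\subseteq M$ put
\[
P(S)=\Pr(S\subseteq s),\qquad\pi_v=P(M\setminus\{v\}).
\]
If $M\setminus s=\{v\}$, then $\pi_v$ is known, although $\pi$ need not be. Were $v$ designated in advance, one could use the weight $\I(M\setminus\{v\}\subseteq s)/\pi_v$. The difficulty is that the best choice of $v$ depends on all the sets $N_u$, while the choice must be recognised when one of them is hidden.

We let each node decide separately whether to \emph{volunteer}. The decision of $v$ may depend only on $H$ and the sets $N_u$ with $u\ne v$, and $v$ must volunteer if $\pi_v>1/2$. When $M\setminus s=\{v\}$, put $w=1/\pi_v$ if $v$ volunteers and $w=0$ otherwise. When $M\subseteq s$, all the sets $N_u$ are known, and we let $w$ be the constant that makes $E(w)=1$. This defines a weight.

\begin{lemma}\label{lem:vol}
Let $r\ge1$. Suppose that, in a given graph, $\pi\le r\pi_v$ for every volunteer $v$, and that either $\pi\le rP(M)$ or there is exactly one volunteer. Then
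\[
V(w)\le2(k+1)^2\,r\,(1/\pi-1).
\]
\end{lemma}

Explicit rules for volunteering give the upper bounds in the next result. The \emph{3-sun} is the graph of order six formed by a triangle and three outer nodes, each adjacent to a different pair of nodes of the triangle.

\begin{theorem}\label{thm:one}
Let $T\ge2$ and $h=T-2$.
\begin{enumerate}
\item[(a)] If $H$ has radius at most $T-1$, then $R_h\asymp p^{-1/2}$.
\item[(b)] If $\tau\ge2$, or if $H$ has diameter at least $2T-1$, then $R_h\asymp p^{-1}$.
\item[(c)] In all other cases, $cp^{-1/2}\le R_h\le Cp^{-2/3}$. If $T=2$ and $H$ is the 3-sun, then $R_h\asymp p^{-2/3}$.
\end{enumerate}
\end{theorem}

For a path on $k$ nodes, $\tau=\lceil(k-1)/(2T-1)\rceil$. Hence the exponent of the price can be arbitrarily large at $h=T-3$, while it is at most one after a single further wave.

\section{SBS for low-order motifs}\label{sec:low}

Table~\ref{tab:price} gives the price without additional waves for the motifs of orders two to four considered by \citet{OZ}. All of them have $\tau=1$ when $T\ge2$. Each column refers to the HT weight for that value of $T$, so the table does not say that more waves give a larger variance.

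\begin{table}[ht]
\centering
\caption{Order of $R_0$ as $p\to0$. The last column holds up to a power of $\log(1/p)$.}
\label{tab:price}
\begin{tabular}{lccc}\toprule
Motif & $T=1$ & $T=2$ & $T\ge3$\\\midrule
Edge, 2-star, 3-star, triangle, 4-clique & $1$ & $p^{-1/2}$ & $p^{-1}$\\
4-cycle & $1$ & $p^{-1/2}$ to $p^{-2/3}$ & $p^{-1}$\\
Path with three edges & $1$ & $p^{-1}$ & $p^{-1}$\\\bottomrule
\end{tabular}
\end{table}

For an illustration, let $T=2$ and let $\kappa$ be an edge $uv$ with $L$ leaves attached to each end. The restricted set of \citet[Lemmas 3 and 4]{OZ} is $\{u,v\}$. With $L=100$ and $p=0.01$, the variance of the weight is $49.3$ by Strategy-II and $6.60$ by Lemma~\ref{lem:simple}(ii). It is $0.310$ by the rule for Theorem~\ref{thm:one}(a), under which $u$ and $v$ both volunteer. The unavailable HT weight has variance $0.151$.

The same graph shows why Strategy-III does not contradict our lower bounds. Its unbiasedness refers to ancestor sets that are held fixed over repeated sampling. Suppose instead that they are read afresh from each sample, as they must be in a single survey. An initial leaf verifies only $L+2$ of the $2L+2$ ancestors. As $p\to0$, the expected weight therefore tends to $2L/(L+2)+1/(L+1)$, which is close to $2$ for large $L$.

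\section{Final remarks}\label{sec:final}

We have not determined the exponent for every motif in Theorem~\ref{thm:one}(c). The smallest open case is the 4-cycle with $T=2$. Nor have we determined the logarithmic factor in Theorem~\ref{thm:two}.

Our results concern Bernoulli initial samples and the variance of individual weights. For a count, where $y_\kappa\equiv1$, the covariances between overlapping motifs also matter, and Lemma~\ref{lem:simple}(ii) is not claimed to reduce the variance of every total. Finally, the graphs in the lower bounds have degrees that grow as $p\to0$. It would be useful to know the price under a given bound on the degrees.

\appendix
\section{Appendix: Proofs}

We write $E(X;\mathcal A)$ for $E\{X\,\I(\mathcal A)\}$. We use the inequality of \citet{Ha}: under independent selection, two increasing events are nonnegatively correlated, as are two decreasing events, while an increasing and a decreasing event are nonpositively correlated. In particular,
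\begin{equation}\label{eq:harris}
P(S\cup S')\ge P(S)P(S').
\end{equation}

\subsection{Upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
The data show, for each $i\in s_0$, which nodes of $M$ lie within distance $T-1$ of $i$. They therefore show which subsets of $s_0$ would have observed $\kappa$, so both weights can be computed.

(i) If $S\subseteq s_0$, then $\kappa$ is observed. This event is independent of $g$, so $g\le1-p^\tau$. Since $E(g)=1-\pi$, we have $E(w)=1$ and
\[
V(w)=(1-\pi)+p^{-\tau}E(g^2)\le(1-\pi)\{1+p^{-\tau}(1-p^\tau)\}=p^{-\tau}(1-\pi).
\]

(ii) Given $s_0\setminus\beta^*$, the weight has mean one. Its conditional variance is zero if $s_0\setminus\beta^*$ observes $\kappa$, and is $(1-\pi^*)/\pi^*$ otherwise. By independence, the latter case has probability $(1-\pi)/(1-\pi^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vol}]
Let $e_v=\Pr(M\setminus s=\{v\})$. Let $w_v$ be the value of $w$ on that event, and $w_M$ its value on $\{M\subseteq s\}$. Harris's inequality gives
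\[
e_v\le\pi_v\Pr(v\notin s),\qquad(1-\pi_v)\Pr(v\notin s)\le1-\pi ,
\]
and hence $(1-\pi_v)e_v\le\pi_v(1-\pi)$. For a volunteer, it follows that
\[
e_v|w_v-1|\le1-\pi,\qquad e_v(w_v-1)^2\le(1-\pi)/\pi_v .
\]
For a non-volunteer, $\pi_v\le1/2$, so both left-hand sides equal $e_v\le1-\pi$. Unbiasedness now gives $P(M)|w_M-1|\le(k+1)(1-\pi)$. If $\pi\le rP(M)$, then
\begin{align*}
V(w)&=(1-\pi)+\sum_ve_v(w_v-1)^2+P(M)(w_M-1)^2\\
&\le\{1+k+(k+1)^2\}\,r\,(1-\pi)/\pi .
\end{align*}
If $v$ is the only volunteer, then $w_M=1/\pi_v$ and $V(w)=(1-\pi_v)/\pi_v$. Here $1-\pi_v=1-\pi+\sum_{u\ne v}e_u\le k(1-\pi)$, which gives the claim.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:one}]
Let $\bar\pi=\max_v\pi_v$, so that $\pi\le k\bar\pi$. By \eqref{eq:harris},
\begin{equation}\label{eq:twolarge}
P(M)\ge x\bar\pi\quad\text{if two distinct nodes $v$ have }\pi_v\ge x .
\end{equation}

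(a) Let $v$ volunteer iff $\pi_v\ge p^{1/2}$. The radius condition gives $P(M)\ge p$. So $P(M)\ge p^{1/2}\bar\pi$ if nobody volunteers. The same holds by \eqref{eq:twolarge} if two or more nodes volunteer. Apply Lemma~\ref{lem:vol} with $r=kp^{-1/2}$.

(b) Let $v$ volunteer iff $\pi_v>1/2$. Since $P(\{v\})\ge p$ for every $v$, \eqref{eq:harris} gives $P(M)\ge p\bar\pi$. Apply Lemma~\ref{lem:vol} with $r=k/p$. This argument is valid for every motif.

(c) Since $\tau=1$, there is a node $z$, determined by $H$, with $\pi_z\ge p$. Since the diameter is at most $2T-2$, we have $P(\{u,v\})\ge p$ for all $u,v\in M$. Call $v$ \emph{large} if $\pi_v\ge p^{2/3}$. For $v\ne z$ put $q_v=P(M\setminus\{z,v\})\ge\pi_v$. The rule is as follows.
\begin{itemize}
\item A node $v\ne z$ volunteers iff it is large and $q_v\ge p^{1/3}$.
\item The node $z$ volunteers iff it is large or $q_v<p^{1/3}$ for all $v\ne z$.
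\end{itemize}
No decision uses the node's own set $N_v$, and every node with $\pi_v>1/2$ volunteers. We check Lemma~\ref{lem:vol} with $r=kp^{-2/3}$.

A large volunteer has $\pi\le r\pi_v$. If $z$ volunteers without being large, then $\bar\pi<p^{1/3}$, so again $\pi\le r\pi_z$.

If there are two or more volunteers, then some $q_v\ge p^{1/3}$. All the volunteers are therefore large, and \eqref{eq:twolarge} gives $P(M)\ge p^{2/3}\bar\pi$.

If there is no volunteer, then some $v$ has $q_v\ge p^{1/3}$, and neither $v$ nor $z$ is large. When $\bar\pi<p^{2/3}$, we have $P(M)\ge q_vP(\{z,v\})\ge p^{4/3}\ge p^{2/3}\bar\pi$. Otherwise $\bar\pi=\pi_u$ for some $u\notin\{z,v\}$, and $P(M)\ge q_v\pi_u\ge p^{1/3}\bar\pi$.
\end{proof}

\subsection{Lower bounds}

Fix a weight $w$ whose variance is at most $R(1/\pi-1)$ in every graph, where $R\ge1$. Then, for every graph and every event $\mathcal A$,
\begin{equation}\label{eq:cs}
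E(w^2)\le R/\pi,\qquad E(|w|;\mathcal A)\le\{R\Pr(\mathcal A)/\pi\}^{1/2}.
\end{equation}

Our graphs are built from $H$ as follows. A \emph{stem} at $v\in M$ is a new path of $T-2$ edges starting from $v$. Its other end is its \emph{hub}, which is $v$ itself if $T=2$. A \emph{block} is a set of new nodes with no edges among them. It is \emph{tied} to $v$ by joining all its nodes to the hub of a stem at $v$ reserved for it, which puts them at distance $T-1$ from $v$. Stems are present whether or not their blocks are tied. The \emph{skeleton} $W$ consists of $M$ and the stems. A set is \emph{hit} if it meets $s_0$. Graphs that are compared always have the same node set and the same initial sample.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
The upper bound is Lemma~\ref{lem:simple}(i). For the lower bounds put
\[
m=\lceil\tau\log(1/p)\rceil,\qquad K=2m^2,\qquad L=\lfloor1/(16mp)\rfloor .
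\]
Give each $v\in M$ its own $K$ stems and $K$ blocks of size $L$. A block is hit with probability $\lambda$, where $1/(64m)\le\lambda\le1/(16m)$. For $x=(x_v)_{v\in M}$ with $x_v\in\{0,1\}^K$, let $G_x$ be the graph in which the $l$th block of $v$ is tied to $v$ if $x_{vl}=1$ and consists of isolated nodes otherwise.

\emph{A signed measure.} Fix an integer $0\le b\le m^2$. The coefficients
\[
\ell_j=\prod_{i\le m,\ i\ne j}\frac{b+i^2}{i^2-j^2}\qquad(j=1,\dots,m)
\]
satisfy $\sum_j\ell_jf(b+j^2)=f(0)$ for every polynomial $f$ of degree less than $m$, by Lagrange interpolation. Moreover,
\[
|\ell_j|=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}\prod_{i\ne j}\Big(1+\frac b{i^2}\Big)
\le2\exp\int_0^\infty\log\Big(1+\frac b{t^2}\Big)dt\le2e^{4\sqrt b}.
\]
Let $\nu$ be the signed measure on $\{0,1\}^K$ that spreads mass $\ell_j$ uniformly over the vectors with $b+j^2$ ones. It has total mass one. The average of a product of $d$ distinct coordinates over the vectors with $n$ ones is $\binom nd/\binom Kd$, a polynomial of degree $d$ in $n$. Hence
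\begin{equation}\label{eq:match}
\int F\,d\nu=F(0)\quad\text{if $F$ depends on fewer than $m$ coordinates.}
\end{equation}
Let $\mu$ be the product of $k$ copies of $\nu$. It has total mass one and total variation at most $(2me^{4\sqrt b})^k$.

\emph{Cancellation.} Let $\mathcal E$ be the event that $|s_0\cap W|\ge\tau$, or that at least $m$ blocks of some $v\in M$ are hit. Since $|W|\le kTK$ and $\binom Km\lambda^m\le(e/8)^m\le p^\tau$,
\[
\Pr(\mathcal E)\le(kTKp)^\tau+kp^\tau\le Cm^{2\tau}p^\tau .
\]
Fix $s_0$ outside $\mathcal E$. Replace each node of $s_0\cap W$ by its nearest node in $M$. Let $D$ contain the nodes of $M$ at distance at least $T$ from all the resulting nodes. By the definition of $\tau$, we have $|D|\ge2$.

Take $v\in D$ and a block of $v$ that is not hit. In every $G_x$, all initial nodes are at distance at least $T-1$ from $v$, and every path from them to the hub of this block passes through $v$. The hub is thus at distance at least $2T-3\ge T+h$ from $s_0$, and the data do not show whether the block is tied. Consequently $w(G_x,s_0)$ depends on $x_v$ only through the fewer than $m$ blocks of $v$ that are hit.

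By \eqref{eq:match}, applied to each $v\in D$ in turn, the integral of $w(G_x,s_0)$ against $\mu$ is unchanged if we put $x_v=0$ for all $v\in D$. But then $D\cap s=\emptyset$, so that $\kappa$ is not observed. The integral is therefore zero.

\emph{Conclusion.} By unbiasedness and the cancellation,
\[
1=\int E_{G_x}(w)\,d\mu(x)=\int E_{G_x}(w;\mathcal E)\,d\mu(x).
\]
By the Cauchy--Schwarz inequality and $\tau\le k$, some $x$ in the support of $\mu$ has
\begin{equation}\label{eq:main}
E_{G_x}(w^2)\ge c\,m^{-4k}e^{-8k\sqrt b}\,p^{-\tau}.
\end{equation}
This step has not used \eqref{eq:cs}, so it holds for every weight. In $G_x$, each $v\in M$ has more than $b$ tied blocks. For $b=0$ this gives $\pi\ge\lambda^k$, and \eqref{eq:cs} yields $R\ge c\,m^{-5k}p^{-\tau}$.

For \eqref{eq:eps}, take $b=\lceil64m\log(k/\epsilon)\rceil$. If $b\le m^2$, then $1-\pi\le k(1-\lambda)^b\le\epsilon$, and \eqref{eq:main} implies \eqref{eq:eps}. If $b>m^2$, then $\log(1/\epsilon)\ge c\log(1/p)$, so the right-hand side of \eqref{eq:eps} is at most one for large enough $C$. Any graph with $\pi\ge1-\epsilon$ then suffices, and one is obtained by tying a large block to each node of $M$.
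\end{proof}

From now on $h=T-2$, so the data show an edge iff one of its ends is within distance $2T-3$ of $s_0$. The next lemma limits the size of $w$ on samples that miss a node $v$, because $v$ might have many unseen ancestors.

\begin{lemma}\label{lem:spare}
Let $v\in M$, and suppose that $G$ has a stem at $v$ attached to the rest of $G$ only at $v$ (no condition if $T=2$). Suppose also that $G$ has at least $n_0$ isolated nodes, for a suitable $n_0$ depending only on $p$ and $k$. Put $\rho_v=\max_{u\in M\setminus\{v\}}P(M\setminus\{u,v\})$. Then every event $\mathcal A\subseteq\{v\notin s\}$ satisfies
\[
E(|w|;\mathcal A)\le4\{R\Pr(\mathcal A)/\rho_v\}^{1/2}+(Rp)^{1/2}.
\]
\end{lemma}

\begin{proof}
Form $n$ blocks of size $\lceil1/p\rceil$ from the isolated nodes, and let $f$ be the fraction of them that are not hit. The blocks are missed independently, each with probability between $1/4$ and $1/2$. Choose $n$ so large that $\Pr(f<1/8)\le p^{k+1}$.

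Let $G_l$ be obtained by tying the $l$th block to $v$ through the given stem. In $G_l$ we have $\pi\ge\rho_v/2$. If $v\notin s$ in $G$ and this block is not hit, then the hub is at distance at least $2T-2$ from $s_0$, so $G$ and $G_l$ give the same data. Applying \eqref{eq:cs} in $G_l$ and averaging over $l$, we obtain
\[
E_G(w^2f;\,v\notin s)\le2R/\rho_v .
\]
By the Cauchy--Schwarz inequality, the contribution of $\mathcal A\cap\{f\ge1/8\}$ is at most the first term of the claimed bound. The contribution of $\{f<1/8\}$ is at most the second, by \eqref{eq:cs} and $\pi\ge p^k$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:one}]\mbox{}

\emph{Every motif has $R\ge cp^{-1/2}$.} Choose distinct $u,v\in M$. Take two blocks $Y_u,Y_v$ of size $L\le1/p$, each with its own stems, and tie both to every node of $M\setminus\{u,v\}$. In $G_u$, also tie $Y_u$ to $u$. In $G_v$, instead tie $Y_v$ to $v$. In $G_{uv}$, do both. All three graphs have $\pi\ge Lp/2$.

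Suppose $s_0\subseteq Y_u$. In $G_v$ neither $u$ nor $v$ belongs to $s$, so $w=0$. The graphs $G_u$ and $G_{uv}$ differ only in the edges between $Y_v$ and its hub at $v$. In both, every path from $Y_u$ to $Y_v$ passes through $M$ and has length at least $2T-2$. Also $v$ is at distance at least $T$ from $Y_u$, so the hub is at distance at least $2T-2$. The two graphs thus give the same data, and
\[
\Delta=w(G_u,s_0)+w(G_v,s_0)-w(G_{uv},s_0)=0 .
\]
By symmetry, $\Delta=0$ also if $s_0\subseteq Y_v$. Since $E(\Delta)=1$, \eqref{eq:cs} gives
\begin{equation}\label{eq:three}
1\le3\{2R\Pr(\Delta\ne0)/(Lp)\}^{1/2},\qquad\Pr(\Delta\neq0)\le|W|p+(Lp)^2 .
\end{equation}
Taking $L=\lceil p^{-1/2}\rceil$ proves the claim.

\emph{If $\tau\ge2$, then $R\ge c/p$.} Use the same graphs with $L=1$. A path from a skeleton node to $M$ that passes through a block has length at least $T$. Thus a single initial node in $W$ puts into $s$ only nodes of $M$ that lie, in $H$, within distance $T-1$ of one fixed node. As $\tau\ge2$, it does not observe $\kappa$. So $\Delta\ne0$ requires $|s_0|\ge2$, which has probability at most $Cp^2$. Now apply the first inequality in \eqref{eq:three}.

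\emph{If the diameter is at least $2T-1$, then $R\ge c/p$.} Choose $u,v$ at distance at least $2T-1$ in $H$. Tie a block of size $\lceil1/p\rceil$ to every node of $M\setminus\{u,v\}$. Add a stem at $u$, a stem at $v$ and $n_0$ isolated nodes. Then $\pi\ge p/2$ and $\rho_u,\rho_v\ge1/2$.

A path from $u$ to $v$ through the block has length at least $2T$. Hence $N_u$ and $N_v$ are disjoint, and both lie in $W$. The event $\{u,v\in s\}$ has probability at most $Cp^2$, and we bound its contribution to $E(w)$ by \eqref{eq:cs}. The events $\{u\in s,\,v\notin s\}$ and $\{v\in s,\,u\notin s\}$ have probability at most $Cp$, and we bound their contributions by Lemma~\ref{lem:spare}. Since $w=0$ off these three events, $1\le C(Rp)^{1/2}$.

\emph{The 3-sun with $T=2$ has $R\ge cp^{-2/3}$.} Put $\delta=(Rp^{2/3})^{1/2}$, and write $\approx$ for equality up to $O(\delta)$. Let $Q$ be the set of outer nodes. Join a block $Z$ of size $\lceil1/p\rceil$ to the three inner nodes. Add a block $Y$ of size $\lceil p^{-1/3}\rceil$, blocks $X_1,\dots,X_n$ of size $\lceil p^{-2/3}\rceil$ with $n=\lceil1/p\rceil$, and $n_0$ further isolated nodes. Then $Y$ is hit with probability of order $p^{2/3}$, and each $X_l$ with probability of order $p^{1/3}$.

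For an ordering $(t,u,v)$ of $Q$ and an index $l$, define five graphs by the table below. The other blocks $X_{l'}$ remain isolated. The bounds, which hold up to constants, use the fact that an initial inner node puts two outer nodes into $s$, while an initial outer node puts in only one.
\begin{center}
\begin{tabular}{lccccc}\toprule
 & $G_1$ & $G_2$ & $G_3$ & $G_4$ & $G_5$\\\midrule
$X_l$ is joined to & $t,v$ & $t,v$ & $v$ & none & none\\
$Y$ is joined to & $v$ & $u,v$ & $u,v$ & $u$ & none\\
$\pi$ is at least & $p^{1/3}$ & $p^{1/3}$ & $p^{2/3}$ & $p$ & $p$\\
$P(Q)$ is at most & $p^{4/3}$ & $p$ & $p^{4/3}$ & $p^{5/3}$ & $p^2$\\\bottomrule
\end{tabular}
\end{center}
For $j\in Q$, let $\mathcal A_j=\{Q\setminus s=\{j\}\}$, and let $\alpha_j(G_i)$ be the average over $l$ of $E_{G_i}(w;\mathcal A_j)$. In all five graphs $P(Q)\le Cp^{2/3}\pi$, so unbiasedness and \eqref{eq:cs} give
\begin{equation}\label{eq:sum}
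\alpha_t(G_i)+\alpha_u(G_i)+\alpha_v(G_i)\approx1 .
\end{equation}
If $X_l$ is joined to an outer node other than $j$, then $\rho_j\ge cp^{1/3}$. In that case Lemma~\ref{lem:spare} gives
\begin{equation}\label{eq:deter}
E(|w|;\mathcal A)\approx0\quad\text{for all }\mathcal A\subseteq\mathcal A_j\text{ with }\Pr(\mathcal A)=O(p).
\end{equation}
Let $\mathcal B$ be the event that $M$ is hit or that both $X_l$ and $Y$ are hit. It has probability $O(p)$. It contains $\mathcal A_t$ and $\mathcal A_v$ in $G_1$, $\mathcal A_v$ in $G_2$, and $\mathcal A_u$ in $G_3$. By \eqref{eq:deter},
\begin{equation}\label{eq:zeros}
\alpha_t(G_1)\approx\alpha_v(G_1)\approx\alpha_v(G_2)\approx\alpha_u(G_3)\approx0 .
\end{equation}

Next suppose that two graphs differ only in the edges between $j\in Q$ and certain blocks. Call $s_0$ \emph{exceptional} if it hits $Q$ or one of these blocks. For non-exceptional $s_0$, the event $\mathcal A_j$ holds in both graphs or in neither, and when it holds the data agree. So the two values of $\alpha_j$ differ only by the contributions of the exceptional parts of $\mathcal A_j$. We make four such comparisons.
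\begin{enumerate}
\item $\alpha_u(G_1)\approx\alpha_u(G_2)$. The block is $Y$. In both graphs the exceptional part of $\mathcal A_u$ lies in $\mathcal B$, so \eqref{eq:deter} applies.
\item $\alpha_t(G_2)\approx\alpha_t(G_3)$. The block is $X_l$. In both graphs the exceptional part of $\mathcal A_t$ lies in $\mathcal B$, and $X_l$ is joined to $v$, so \eqref{eq:deter} applies.
\item $\alpha_v(G_3)\approx\alpha_v(G_4)$. The blocks are $X_l$ and $Y$. In $G_3$ the exceptional part of $\mathcal A_v$ has probability $O(p^2)$. In $G_4$ the part on which $Q$ or $Y$ is hit has probability $O(p^{5/3})$. Both contribute $O(\delta)$ by \eqref{eq:cs}. It remains to treat the part on which $X_l$ is hit in $G_4$, a graph that does not depend on $l$. Averaged over $l$, its contribution is at most $E(|w|\psi;\mathcal A_v)$, where $\psi$ is the fraction of $X_1,\dots,X_n$ that are hit. Now $\psi$ is independent of $\mathcal A_v$, with $E(\psi^2)=O(p^{2/3})$, while $\Pr(\mathcal A_v)=O(p)$ and $E(w^2)=O(R/p)$. The Cauchy--Schwarz inequality again gives $O(\delta)$.
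\item $\alpha_u(G_4)\approx\alpha_u(G_5)$. The block is $Y$. In both graphs the exceptional part of $\mathcal A_u$ has probability $O(p^{5/3})$, so \eqref{eq:cs} applies.
\end{enumerate}
Combining the first three comparisons with \eqref{eq:sum} and \eqref{eq:zeros}, we obtain in turn
\begin{gather*}
\alpha_u(G_1)\approx1,\qquad\alpha_u(G_2)\approx1,\qquad\alpha_t(G_2)\approx0,\\
\alpha_t(G_3)\approx0,\qquad\alpha_v(G_3)\approx1,\qquad\alpha_v(G_4)\approx1 .
\end{gather*}
Exchanging $t$ and $v$ leaves $G_4$ unchanged, so also $\alpha_t(G_4)\approx1$. By \eqref{eq:sum} and the fourth comparison, $\alpha_u(G_5)\approx\alpha_u(G_4)\approx-1$. This holds for every $u\in Q$, and $G_5$ does not depend on the ordering. Thus \eqref{eq:sum} for $G_5$ reads $-3\approx1$, which forces $\delta\ge c$.
\end{proof}

\end{document}
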